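\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\cone}{cone}

\title{Disjunctive programming with a number of coupling inequalities independent of the number of polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balas' formulation for a union of polyhedra couples them by multipliers from a simplex, and Stephan showed that the simplex can be replaced by any 0/1-polytope. Both formulations spend one inequality on every inequality of every polyhedron. We show that if the polyhedra lie in $\R^n$ and use $m$ distinct constraint normals altogether, then
$\min\{2\binom{m}{n-1},\,m+\binom{m}{n+1}\}$
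inequalities suffice, besides those describing the multipliers. The formulation is exact, with no assumption on the number of polyhedra or on their right-hand sides. The bound is optimal within a factor of $6$ for all $m>n$. For a prescribed number $k$ of polyhedra, the better of the old and the new bound is optimal within a factor of $O(\log k)$ when $n$ and $m-n$ are comparable. As consequences, we obtain compact formulations for multi-row mixed-integer sets and for secondary polytopes.
\end{abstract}

\section{Introduction}

An {\em extended formulation} of a polyhedron $P$ is a system of linear equations and inequalities, possibly with additional variables, whose solution set projects onto $P$. Its {\em size} is the number of inequalities. We write $[m]:=\{1,\dots,m\}$ and $\alpha^+:=\max\{0,\alpha\}$.

Throughout, $\MI$ is a set of $k\ge1$ indices, $n\ge 1$, and
$$P^i=\{x\in\R^n \mid A^ix\le b^i\},\qquad i\in\MI,$$
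are nonempty pointed polyhedra. Put $h_i(w):=\sup\{w\tp x\mid x\in P^i\}$, and let $W$ be the set of those $w$ for which all $h_i(w)$ are finite. Balas~\cite{Balas79} introduced the system
\begin{equation}\label{eq:balas}
x=\sum_{i\in\MI}x^i,\qquad A^ix^i\le\lambda_ib^i\quad(i\in\MI).
\end{equation}
With $\lambda$ in the simplex $\Delta:=\{\lambda\ge0\mid\sum_i\lambda_i=1\}$, it describes the closed convex hull of the union of the $P^i$. Stephan extended this as follows.

\begin{Theorem}[Stephan~{\cite[Theorem~1.2]{Stephan10}}]\label{T:stephan}
Let $\Pi\subseteq\R^\MI$ be a 0/1-polytope, and let $Q$ be defined by~\eqref{eq:balas} and $\lambda\in\Pi$. A point of $Q$ is a vertex exactly when $\lambda$ is a vertex of $\Pi$ and each $x^i$ is $\lambda_i$ times a vertex of $P^i$. For $w\in W$, the maximum of $w\tp x$ over $Q$ equals $\max\{\sum_i\lambda_ih_i(w)\mid\lambda\in\Pi\}$.
\hfill$\Box$
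\end{Theorem}

The copies $x^i$ serve only to describe the cone
$$K:=\{(x,\lambda)\in\R^n\times\R_+^\MI \mid \text{\eqref{eq:balas} holds for some } x^i,\ i\in\MI\}.$$
Call a linear system in variables $(x,\lambda,z)$ a {\em coupling system} if, together with $\lambda\ge0$, it is an extended formulation of $K$. Adding to it a formulation of any polyhedron $\Pi\subseteq\R_+^\MI$ gives an extended formulation of
$$K(\Pi):=\{(x,\lambda)\in K\mid\lambda\in\Pi\}.$$
In the setting of Theorem~\ref{T:stephan}, this is the projection of $Q$ onto the $(x,\lambda)$-space. So every coupling system solves the same two-level optimization problem as~\eqref{eq:balas}. For $k$ polyhedra with $m$ inequalities each, \eqref{eq:balas} has size $km$. We ask whether the factor $k$ is necessary.

The branched polyhedral systems of Kaibel and Loos~\cite{KL10} and the circuits of Kolman, Kore\v{c}ek, and Tiwary~\cite{KKT26} iterate the scaling in~\eqref{eq:balas}, still with one copy of each description. Conforti, Di~Summa, and Faenza~\cite{CDF20} showed that additional variables cannot be avoided in formulations of polynomial size. When all $A^i$ equal one matrix $A$, it is natural to try the aggregated system
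\begin{equation}\label{eq:agg}
Ax\le\sum_{i\in\MI}\lambda_ib^i .
\end{equation}
Conditions under which it is exact were given by Jeroslow~\cite{Jeroslow88}, Balas~\cite{Balas88}, and Blair~\cite{Blair90}, and more recently by Vielma~\cite{Vielma19} and by Qu and Lee~\cite{QL24}; see~\cite{LB26} for its use in modeling.

In general, \eqref{eq:agg} is not exact. As an example, taken from~\cite[Example~4]{Vielma19}, let $A$ have the rows $(1,0,1)$, $(-1,0,1)$, $(0,1,1)$, $(0,-1,1)$, and let $b^1=(1,1,2,2)\tp$ and $b^2=(2,2,1,1)\tp$. Both polyhedra satisfy $x_3\le1$, but~\eqref{eq:agg} admits $x=(0,0,\frac32)\tp$ with $\lambda=(\frac12,\frac12)\tp$.

Our main result needs no condition on the right-hand sides. Define
$$r(m,n):=\min\left\{2\binom{m}{n-1},\; m+\binom{m}{n+1}\right\}.$$

\begin{Theorem}\label{T:main}
Suppose that the matrices $A^i$, $i\in\MI$, contain $m$ distinct rows altogether, and let $r:=r(m,n)$. Then there is a coupling system with at most $r$ inequalities, $r$ additional variables, and $r+n$ equations. For rational data, it can be computed in time polynomial in $r$ and the input length.

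In particular, if $\Pi\subseteq\R^\MI_+$ has an extended formulation of size $e$, then $K(\Pi)$ has one of size at most $e+r(m,n)$.
\end{Theorem}

For polyhedra in $\R^3$, this replaces $km$ by at most $m(m-1)$. For polyhedra given by $m$ nonnegative variables and three independent equations with a common left-hand side, it replaces $km$ by at most $m(m+1)/2$.

A bound independent of $k$ also follows by counting the possible facet normals of $\sum_iP^i$, each of which is determined by at most $n-1$ edge directions. That count is $O(m^{(n-1)^2})$ for fixed $n$ and $2^{O(m^2)}$ in general. Theorem~\ref{T:main} gives $O(m^{n-1})$ and $O(2^m/\sqrt m)$, and these orders are best possible. To state this precisely, let $\kappa(k,m,n)$ be the least number such that any $k$ polyhedra as above, with at most $m$ distinct rows, have a coupling system of at most that size. Thus $\kappa(k,m,n)\le\min\{km,r(m,n)\}$.

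\begin{Theorem}\label{T:lower}
Let $m>n\ge1$ and $\rho:=\binom{m-2}{n-1}$.
\begin{itemize}
\item[(i)] We have $\kappa(k,m,n)\ge n+\min\{k,\rho\}$ and $r(m,n)\le6(n+\rho)$. Hence
$$\tfrac16\,r(m,n)\le\kappa(k,m,n)\le r(m,n)\qquad\text{for all }k\ge\rho.$$
\item[(ii)] For all $k\ge2$,
$$\kappa(k,m,n)\ge k\left\lfloor\frac{\min\{n,m-n\}}{3\lceil\log_2k\rceil+1}\right\rfloor.$$
\end{itemize}
The lower bounds hold even for systems that are required to be correct only for $\Pi=\Delta$.
\end{Theorem}

We first reduce Theorem~\ref{T:main} to a statement about one matrix. Let $A\in\R^{m\times n}$ have rank $n$ and rows $a_1\tp,\dots,a_m\tp$, and put $U:=\cone\{a_1,\dots,a_m\}$. For $s\in\R^m_+$ and $w\in U$, define
$$g_s(w):=\max\{w\tp u\mid Au\le s\}=\min\{s\tp y\mid A\tp y=w,\ y\ge0\}.$$
This number is finite and nonnegative. Since both optima are attained at vertices, it is continuous in $w$ for fixed $s$, and in $s$ for fixed $w$. Functions $\varphi_1,\dots,\varphi_r:U\to\R_+$ form a {\em generating family} for $A$ if for each $s\in\R^m_+$ there is $z(s)\in\R^r_+$ such that
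$$g_s(w)=\sum_{l=1}^r z_l(s)\varphi_l(w)\qquad\text{for all }w\in U.$$
The $\varphi_l$ need not be convex or continuous. The next lemma adapts the factorization method of Yannakakis~\cite{Yannakakis91}.

\begin{Lemma}\label{L:red}
If $A$ contains every row of every $A^i$ and has a generating family of $r$ functions, then there is a coupling system with $r$ inequalities, $r$ additional variables, and at most $r+n$ equations.
\end{Lemma}

\begin{proof}
For $\lambda\ge0$, the set $\{x\mid(x,\lambda)\in K\}$ is a nonempty polyhedron. Its support function equals $\sum_i\lambda_ih_i$ on $W$ and is infinite elsewhere, because the set contains a translate of the recession cone of each $P^i$. Therefore,
\begin{equation}\label{eq:support}
K=\Big\{(x,\lambda)\;\Big|\;\lambda\ge0,\ \sum_i\lambda_ih_i(w)-w\tp x\ge0\text{ for all }w\in W\Big\}.
\end{equation}
The cone $K$ is generated by the vectors $(v,e_i)$, where $v$ is a vertex of $P^i$ and $e_i$ is the $i$th unit vector, and the vectors $(v,0)$, where $v$ spans an extreme ray of the recession cone of some $P^i$. We claim that for each such generator $(x,\lambda)$ there is $s\ge0$ with
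\begin{equation}\label{eq:gen}
\sum_i\lambda_ih_i(w)-w\tp x=g_s(w)\qquad\text{for all }w\in W.
\end{equation}
Note that $W\subseteq U$.

For $(v,e_i)$, let $s_j$ be the maximum of $a_j\tp(v'-v)$ over the vertices $v'$ of $P^i$. Then $s\ge0$, and $\{u\mid Au\le s\}$ contains all $v'-v$ and is contained in $P^i-v$. This gives~\eqref{eq:gen}. For $(v,0)$ with $A^iv\le0$, let $s_j:=(-a_j\tp v)^+$. Then $u=-v$ satisfies $Au\le s$. Every solution $u$ satisfies $A^i(u+v)\le0$, and hence $w\tp u\le-w\tp v$ for $w\in W$. This again gives~\eqref{eq:gen}.

Let $L$ be the linear hull of the vectors $(x,\lambda,z(s))$ obtained from the generators, and consider the system
\begin{equation}\label{eq:new}
(x,\lambda,z)\in L,\qquad z\ge0.
\end{equation}
Since $\dim L\ge k$, at most $r+n$ equations describe $L$. Taking nonnegative combinations shows that every point of $K$ extends to a solution of~\eqref{eq:new}. Conversely, for each $w\in W$ the linear equation
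$$\sum_i\lambda_ih_i(w)-w\tp x=\sum_l z_l\varphi_l(w)$$
holds on the vectors spanning $L$, and so on all of $L$. By~\eqref{eq:support}, every solution of~\eqref{eq:new} with $\lambda\ge0$ satisfies $(x,\lambda)\in K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $A$ consist of the $m$ distinct rows. It has rank $n$, as the $P^i$ are pointed. Lemmas~\ref{L:slice} and~\ref{L:wall} below give generating families for the two terms in $r(m,n)$. Apply Lemma~\ref{L:red} to the family for the smaller term.

The vertices and extreme rays of each $P^i$ are found by inspecting sets of $n$ and $n-1$ rows. Both $\binom mn$ and $\binom m{n-1}$ are at most $m^2r(m,n)$. The two lemmas compute the vectors $z(s)$ within the stated time, and Gaussian elimination yields equations for $L$.
\end{proof}

Sections~\ref{Sec:2} and~\ref{Sec:3} construct the two generating families. Both constructions work for all $m\ge n$. The first has polynomial size when $n$ is fixed, and the second when $m-n$ is fixed. Section~\ref{Sec:3} also gives an explicit completion of~\eqref{eq:agg} and two applications. Theorem~\ref{T:lower} is proved in Section~\ref{Sec:4}, and Section~\ref{Sec:5} lists what remains open.

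\section{A compact formulation for polyhedra of small dimension}\label{Sec:2}

We pass from $\{u\mid Au\le s\}$ to the point $0$ by imposing one equation at a time. The loss in objective value at each step is a sum over the edges of a parametric simplex path. Such paths are familiar from Borgwardt's dimension-by-dimension algorithm~\cite{Borgwardt87}. Here we use that the contribution of an edge is a function of $s$ times a function of $w$.

\begin{Lemma}\label{L:slice}
Every $A\in\R^{m\times n}$ of rank $n$ has a generating family of at most $2\binom m{n-1}$ functions. For rational data, $z(s)$ can be computed in time polynomial in this bound and the input length of $A$ and $s$.
\end{Lemma}

\begin{proof}
Order the rows so that $a_1,\dots,a_n$ are linearly independent. For an $(n-1)$-subset $T$ of $[m]$, let $t(T)\le n$ be the smallest index not in $T$. Let $\mathcal T$ consist of those $T$ for which the rows indexed by $T\cup\{t(T)\}$ form a basis of $\R^n$.

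Call $w\in U$ {\em generic} if it is not a linear combination of fewer than $n$ rows. For $T\in\mathcal T$ and $t=t(T)$, expand
$$w=\sum_{j\in T\cup\{t\}}y_{T,j}(w)\,a_j.$$
Say that $T$ is {\em dual feasible} if $y_{T,j}(w)\ge0$ for all $j\in T$ with $j>t$. For generic $w$, define
$$\varphi_T^\pm(w):=\begin{cases}(\pm y_{T,t}(w))^+&\text{if $T$ is dual feasible,}\\0&\text{otherwise.}\end{cases}$$

Given $s\ge0$, let $u_T(\theta)$ be the solution of
$$a_j\tp u=0\ \ (j<t),\qquad a_t\tp u=\theta,\qquad a_j\tp u=s_j\ \ (j\in T,\ j>t).$$
The set $J_T:=\{\theta\mid Au_T(\theta)\le s\}$ is an interval, possibly empty, that does not depend on $w$. Let $z_T^+(s)$ and $z_T^-(s)$ be the lengths of its positive and negative parts. Call $s$ {\em generic} if $s_j-a_j\tp u_T(0)\ne0$ for all $T\in\mathcal T$ and $j\notin T\cup\{t(T)\}$. Each of these expressions is a linear form in $s$ with coefficient $1$ at $s_j$, so only finitely many hyperplanes are excluded.

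We claim that, for generic $s$ and $w$,
\begin{equation}\label{eq:slice}
g_s(w)=\sum_{T\in\mathcal T}\big(z_T^+(s)\varphi_T^+(w)+z_T^-(s)\varphi_T^-(w)\big),
\end{equation}
where $\infty\cdot0=0$. For $t=0,\dots,n$, put
$$G_t:=\max\{w\tp u\mid Au\le s,\ a_j\tp u=0\ (j\le t)\}.$$
Then $G_0=g_s(w)$ and $G_n=0$. Fix $t\in[n]$ and consider
\begin{equation}\label{eq:param}
\gamma(\theta):=\max\{w\tp u\mid Au\le s,\ a_j\tp u=0\ (j<t),\ a_t\tp u=\theta\}
\end{equation}
on the interval $J\ni0$ on which this program is feasible. The function $\gamma$ is concave and piecewise linear. Its maximum is $G_{t-1}$, and $\gamma(0)=G_t$. By concavity,
\begin{equation}\label{eq:int}
G_{t-1}-G_t=\int_{J\cap(0,\infty)}(\gamma'(\theta))^+\,d\theta+\int_{J\cap(-\infty,0)}(-\gamma'(\theta))^+\,d\theta.
\end{equation}

For $\theta\in J$, the inequalities with index $j\le t$ in~\eqref{eq:param} are redundant. An optimal basis of the remaining program gives a dual feasible $T\in\mathcal T$ with $t(T)=t$ and $\theta\in J_T$. As $w$ is generic, all $y_{T,j}(w)$ are nonzero. So, for any such $T$, complementary slackness shows that $u_T(\theta)$ is the only optimal solution.

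As $s$ is generic, none of the affine functions $\theta\mapsto s_j-a_j\tp u_T(\theta)$ with $j\notin T\cup\{t\}$ vanishes identically. Exclude the zeros of all these functions, for all $T$ with $t(T)=t$, and the endpoints of $J$. For each remaining $\theta$, the inequalities with $j>t$ that are tight at $u_T(\theta)$ are exactly those in $T$. Hence $T$ is unique. It also stays optimal near $\theta$, so $\gamma'(\theta)=y_{T,t}(w)$. Thus, for all but finitely many $\theta\in J$,
$$(\pm\gamma'(\theta))^+=\sum_{T\in\mathcal T:\ t(T)=t,\ \theta\in J_T}\varphi_T^\pm(w).$$
Since $J_T\subseteq J$ whenever $t(T)=t$, inserting this in~\eqref{eq:int} and summing over $t$ proves~\eqref{eq:slice}.

If a coefficient in~\eqref{eq:slice} is infinite, then its function vanishes at all generic $w\in U$, because $g_s$ is finite. We redefine such a coefficient as $0$.

It remains to remove genericity. Fix a generic $w^\circ\in U$. For any $w\in U$, the vector $w+\varepsilon w^\circ\in U$ is generic for all small $\varepsilon>0$, and the signs of its coefficients $y_{T,j}$ are eventually constant. We may therefore define
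$$\varphi_T^\pm(w):=\lim_{\varepsilon\downarrow0}\varphi_T^\pm(w+\varepsilon w^\circ)\ge0.$$
By continuity of $g_s$, equation~\eqref{eq:slice} now holds on all of $U$.

For arbitrary $s\ge0$, the vector $s(\varepsilon):=s+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)\tp$ is generic for all small $\varepsilon>0$. The interval $J_T$ is determined by comparing finitely many linear forms in $s(\varepsilon)$. So each $z_T^\pm(s(\varepsilon))$ agrees with a polynomial in $\varepsilon$ for small $\varepsilon>0$. Take its constant term as $z_T^\pm(s)$. Then~\eqref{eq:slice} follows by continuity in $s$. All comparisons can be made lexicographically on coefficient vectors, which gives the running time.
\end{proof}

\section{A compact formulation for polyhedra with few inequalities}\label{Sec:3}

The second family comes from the space of right-hand sides. We use the basis decomposition theorem of Walkup and Wets~\cite{WW69} in the following form.

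\begin{Lemma}[Walkup and Wets]\label{L:ww}
Let $B\in\R^{d\times m}$ have rank $d\ge1$, let $C$ be the cone generated by its columns, and let $y\in\R^m_+$. Then there is a simplicial fan with union $C$, each of whose maximal cones is generated by $d$ linearly independent columns, such that the convex function
$$c\mapsto\min\{y\tp\sigma\mid B\sigma=c,\ \sigma\ge0\}$$
is linear on each cone of the fan.\hfill$\Box$
\end{Lemma}

The jumps of the gradient between adjacent cones are nonnegative, a fact that is standard in the theory of regular triangulations~\cite{DRS10}. These jumps will form most of our family.

\begin{Lemma}\label{L:wall}
Every $A\in\R^{m\times n}$ of rank $n$ has a generating family of at most $m+\binom m{n+1}$ functions. For rational data, $z(s)$ can be computed in time polynomial in this bound and the input length of $A$ and $s$.
\end{Lemma}

\begin{proof}
For each $w\in U$, fix $y(w)\ge0$ with $A\tp y(w)=w$. If $m=n$, then $g_s(w)=\sum_js_jy_j(w)$, and we are done. So let $d:=m-n\ge1$. Choose $B\in\R^{d\times m}$ whose kernel is the column space of $A$. Denote its columns by $c_1,\dots,c_m$ and their cone by $C$, and put
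$$f_w(c):=\min\{y(w)\tp\sigma\mid B\sigma=c,\ \sigma\ge0\}\qquad(c\in C).$$
The substitution $\sigma=s-Au$ gives
\begin{equation}\label{eq:gale}
g_s(w)=y(w)\tp s-f_w(Bs).
\end{equation}
For each $w$, fix a fan $\Sigma_w$ for $f_w$ as in Lemma~\ref{L:ww}.

A {\em wall} is a cone generated by $d-1$ linearly independent columns of $B$; for $d=1$, the only wall is $\{0\}$. There are at most $\binom m{d-1}=\binom m{n+1}$ walls. Fix a normal $\nu_F\ne0$ of each wall $F$. Suppose that $F$ is the common facet of two maximal cones of $\Sigma_w$. As $f_w$ is continuous and convex, its gradient on the positive side minus its gradient on the negative side equals $\ell_F(w)\nu_F$ for some $\ell_F(w)\ge0$. For all other walls, set $\ell_F(w):=0$. Our family consists of the functions $\ell_F$ and
$$\psi_j(w):=y_j(w)-f_w(c_j)\ge0\qquad(j\in[m]).$$

A {\em chamber} is an open region of the arrangement of the hyperplanes $\nu_F^\perp$ that is contained in $C$. The closures of the chambers cover $C$, and every $f_w$ is linear on each of them. Let $c\in C$. Independently of $w$, choose
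\begin{itemize}
\item a point $p$ in a chamber whose closure contains $c$, and
\item for each $j\in[m]$, a point $q_j$ in a chamber whose closure contains $c_j$, such that $q_j$ lies in no subspace spanned by $p$ and at most $d-2$ columns.
\end{itemize}
The last condition excludes finitely many proper subspaces, and none if $d=1$. Define
$$\alpha_{F,j}(c):=\begin{cases}|\nu_F\tp c_j|&\text{if the segment $[p,q_j]$ meets $F$,}\\0&\text{otherwise.}\end{cases}$$

Fix $w$. The segment $[p,q_j]$ lies in the interior of $C$ and misses every cone of $\Sigma_w$ of dimension at most $d-2$. Its endpoints lie on no hyperplane $\nu_F^\perp$. Hence it changes maximal cones only by crossing the relative interior of a common facet, and it crosses every such facet that it meets exactly once. Adding up the jumps of the gradient gives
$$\nabla f_w(q_j)-\nabla f_w(p)=\sum_{F:\ F\cap[p,q_j]\ne\varnothing}\ell_F(w)\operatorname{sign}(\nu_F\tp q_j)\,\nu_F.$$
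Since $c_j$ lies in the closure of the chamber of $q_j$, we have $\nabla f_w(q_j)\tp c_j=f_w(c_j)$ and $\operatorname{sign}(\nu_F\tp q_j)\,\nu_F\tp c_j=|\nu_F\tp c_j|$. Taking the inner product with $c_j$ therefore yields
$$y_j(w)-\nabla f_w(p)\tp c_j=\psi_j(w)+\sum_F\alpha_{F,j}(c)\,\ell_F(w).$$
Moreover, $\nabla f_w(p)\tp c=f_w(c)$. Multiplying by $s_j$ and summing over $j$, we obtain
\begin{equation}\label{eq:wall}
y(w)\tp s-\tau f_w(c)=\sum_js_j\psi_j(w)+\sum_F\Big(\sum_j\alpha_{F,j}(c)s_j\Big)\ell_F(w)
\end{equation}
for all $s\in\R^m$ and $\tau\in\R$ with $Bs=\tau c$. For $s\ge0$, take $c=Bs$ and $\tau=1$. By~\eqref{eq:gale}, the left-hand side is $g_s(w)$. The coefficients on the right are nonnegative and independent of $w$, as required.

For rational data, take $p=c+\sum_l\varepsilon^lc_l$ and then $q_j=c_j+\sum_l\delta^lc_l$. The columns span $\R^d$, so each hyperplane to be avoided gives a nonzero polynomial in $\varepsilon$ or $\delta$. By Cauchy's root bound, first $\varepsilon>0$ and then $\delta>0$ can be chosen of polynomial length and below all positive roots of these polynomials. Testing whether a segment meets a wall amounts to solving a linear system and checking signs.
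\end{proof}

This completes the proof of Theorem~\ref{T:main}. We turn to some consequences of the second construction.

\subsection{Polyhedra with a common matrix}

If the copies $x^i$ are kept as free variables, the formulation can be written down directly. It shows that $\binom m{n+1}$ further inequalities always suffice to make~\eqref{eq:agg} exact.

\begin{Corollary}\label{C:explicit}
Let $A^i=A\in\R^{m\times n}$ for all $i\in\MI$, with $m>n$. Then $x=\sum_ix^i$, the inequalities~\eqref{eq:agg}, and
\begin{equation}\label{eq:explicit}
\sum_{i\in\MI}\sum_{j=1}^m\alpha_{F,j}(Bb^i)\,\big(\lambda_ib^i_j-a_j\tp x^i\big)\ge0\qquad\text{for all walls }F
\end{equation}
form a coupling system.
\end{Corollary}

\begin{proof}
Since $P^i\neq\varnothing$, we have $Bb^i\in C$, so the coefficients are defined. All the inequalities are nonnegative combinations of those in~\eqref{eq:balas}.

Conversely, take a solution with $\lambda\ge0$, and let $w\in W=U$. As in~\eqref{eq:gale}, $h_i(w)=y(w)\tp b^i-f_w(Bb^i)$. Apply~\eqref{eq:wall} with $s=\lambda_ib^i-Ax^i$, $c=Bb^i$, and $\tau=\lambda_i$. Its left-hand side becomes $\lambda_ih_i(w)-w\tp x^i$. After summing over $i$, the right-hand side is nonnegative by~\eqref{eq:agg} and~\eqref{eq:explicit}. Now~\eqref{eq:support} gives $(x,\lambda)\in K$.
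\end{proof}

In the example of the introduction, $B=(1,1,-1,-1)$ and there is one wall. Inequality~\eqref{eq:explicit} reduces to the missing constraint $x_3\le\lambda_1+\lambda_2$.

\subsection{Multi-row sets and secondary polytopes}

Let $B\in\R^{d\times m}$ have rank $d$, with $1\le d<m$. After translation into the kernel of $B$, nonempty polyhedra of the form $\{\sigma\ge0\mid B\sigma=c\}$ share one $m\times(m-d)$ matrix. Translating the $P^i$ changes $K$ only by an invertible linear map that fixes $\lambda$. So any number of these polyhedra can be coupled by $m+\binom m{d-1}$ inequalities.

\begin{Corollary}
\begin{itemize}
\item[(i)] For $f\in\R^d$ and finite $X\subseteq\mathbb Z^d$, the closed convex hull of $\{\sigma\in\R^m_+\mid f+B\sigma\in X\}$ has an extended formulation of size at most $|X|+m+\binom m{d-1}$.
\item[(ii)] The secondary polytope of $m$ points affinely spanning $\R^D$ has an extended formulation of size at most $m+\binom mD$.
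\end{itemize}
\end{Corollary}

\begin{proof}
For (i), discard the points of $X$ with an empty fiber and take $\Pi=\Delta$. For (ii), let the columns of $B$ be the points with a coordinate $1$ appended, so that $d=D+1$. If $m=d$, the polytope is a point. Otherwise, by Billera and Sturmfels~\cite{BS92}, it is a finite Minkowski sum of positive multiples of polytopes $\{\sigma\ge0\mid B\sigma=c\}$. Take for $\Pi$ the single point given by these multiples.
\end{proof}

In (i), Balas' formulation has size up to $|X|(m+1)$. For two rows, the reduction from a product to a sum has a counterpart in the compact description of the polar due to Louveaux and Poirrier~\cite{LP14}. In (ii), the lifts studied in~\cite{DHSS96} use one coordinate for each of up to $\binom m{D+1}$ simplices. In the plane that number is cubic in $m$, while our bound is quadratic.

\section{Lower bounds for coupling systems}\label{Sec:4}

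We start with a converse of Lemma~\ref{L:red}, again following~\cite{Yannakakis91}. Its point is that the inequalities $\lambda\ge0$ cannot contribute to the factorization.

\begin{Lemma}\label{L:conv}
Suppose that a system with $r$ inequalities, together with $\lambda\in\Delta$, is an extended formulation of $K(\Delta)$. Then there are $\varphi_1,\dots,\varphi_r:W\to\R_+$ such that each function $w\mapsto h_i(w)-w\tp x$, with $i\in\MI$ and $x\in P^i$, is a nonnegative combination of them.
\end{Lemma}

\begin{proof}
Let $Q'$ be the solution set of the extended formulation, and let $\sigma_1,\dots,\sigma_r$ be the slacks of the $r$ inequalities. For $w\in W$, the function $\sum_i\lambda_ih_i(w)-w\tp x$ has minimum $0$ on $Q'$. By linear programming duality, there are $\varphi_l(w)\ge0$ and $\beta_i(w)\ge0$ with
$$\sum_i\lambda_ih_i(w)-w\tp x=\sum_l\varphi_l(w)\sigma_l+\sum_i\beta_i(w)\lambda_i\qquad\text{on }Q'.$$
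Evaluating at a preimage of $(v,e_i)$, where $v$ maximizes $w$ over $P^i$, shows that $\beta_i(w)=0$. Evaluating at a fixed preimage of $(x,e_i)$ then proves the lemma.
\end{proof}

\subsection{Many polyhedra}

\begin{proof}[Proof of Theorem~\ref{T:lower}(i)]
Let $A\in\R^{m\times n}$ be any matrix in which every $n$ rows are linearly independent and for which $Ax\le0$ implies $x=0$. For instance, take the unit vectors, their negative sum, and further rational rows in general position.

For each $(n-1)$-subset $T$ of $[m]$, choose $\eta_T\ne0$ with $A_T\eta_T=0$. For $b\in\R^m$, let $L_T(b)$ be the length, in units of $\eta_T$, of
$$E_T(b):=\{x\mid Ax\le b,\ A_Tx=b_T\},$$
and let $L_T(b)=0$ if this set is empty. Parametrize the line $A_Tx=b_T$ as $x_T+\theta\eta_T$, with $x_T$ linear in $b_T$. Row $j\notin T$ is tight at a value $\theta_{T,j}(b)$ that is linear in $b$, and
$$L_T(b)=\Big(\min_{j:\,a_j\tp\eta_T>0}\theta_{T,j}(b)-\max_{j:\,a_j\tp\eta_T<0}\theta_{T,j}(b)\Big)^+.$$
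Both index sets are nonempty by the choice of $A$, so $L_T$ is continuous.

For an $(n+1)$-set $Z$, let $H_Z$ be the set of those $b$ for which $A_Zx=b_Z$ is solvable. It is a hyperplane whose normal has support exactly $Z$. For $j\ne j'$, we have $\theta_{T,j}(b)=\theta_{T,j'}(b)$ exactly when $b\in H_{T\cup\{j,j'\}}$. Thus $L_T$ is linear near every point that lies in no $H_Z$ with $Z\supseteq T$.

We claim that the $\rho$ functions $L_T$ with $T\subseteq[m-2]$ are linearly independent. Fix such a $T$ and put $Z:=T\cup\{m-1,m\}$. Choose $b$ that is zero on $Z$, positive elsewhere, and in no $H_{Z'}$ with $Z'\ne Z$. This is possible because each such $Z'$ contains an index outside $Z$. All other functions $L_{T'}$ with $T'\subseteq[m-2]$ are linear near $b$, since $T'\not\subseteq Z$.

Now change $b_m$ from $0$ to a small number $\tau$. If rows $m-1$ and $m$ bound $\theta$ from opposite sides, then $L_T$ becomes $\tau^+/|a_m\tp\eta_T|$. If they bound it from the same side, then $L_T(b)>0$, and $L_T$ becomes $L_T(b)-(-\tau)^+/|a_m\tp\eta_T|$. In both cases $L_T$ is not linear near $b$, which proves the claim.

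Consequently, there are $b^1,\dots,b^\rho$ for which the matrix $(L_T(b^i))$, with $T\subseteq[m-2]$ and $i\in[\rho]$, is nonsingular. The polytopes $P^i:=\{x\mid Ax\le b^i\}$ are then nonempty. Increasing all entries of the $b^i$ slightly makes them full-dimensional and keeps the matrix nonsingular.

Let $w_T$ be a positive combination of the rows in $T$ that is orthogonal to no $\eta_{T'}$ with $T'\ne T$; for $n=1$, this means $w_T=0$. If $E_T(b^i)$ is nonempty, it is the face of $P^i$ maximizing $w_T$. Otherwise that face is a vertex, because every edge of $P^i$ has the form $E_{T'}(b^i)$ and direction $\eta_{T'}$. In both cases, for small $\varepsilon>0$,
$$h_i(w_T+\varepsilon\eta_T)+h_i(w_T-\varepsilon\eta_T)-2h_i(w_T)=\varepsilon\|\eta_T\|^2L_T(b^i).$$
This second difference vanishes for linear functions. Hence $h_1,\dots,h_\rho$ are linearly independent modulo linear functions.

Take $\min\{k,\rho\}$ of these polytopes, and repeat one of them if $k>\rho$. As they are full-dimensional, the functions $h_i(w)-w\tp x$ with $x\in P^i$ span a space of dimension $n+\min\{k,\rho\}$. Lemma~\ref{L:conv} gives the lower bound.

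Finally, with $d=m-n$,
$$\binom m{n+1}=\frac{m(m-1)}{n(n+1)}\,\rho,\qquad\binom m{n-1}=\frac{m(m-1)}{d(d+1)}\,\rho.$$
If $n\ge m/\sqrt6$, then $m+\binom m{n+1}\le6(n+\rho)$. Otherwise $d>(1-1/\sqrt6)m>m/\sqrt3$, and $2\binom m{n-1}\le6\rho$.
\end{proof}

The same identities give $r(m,n)\le(m/n)^2(n+\rho)$. So Theorem~\ref{T:main} is asymptotically exact when $m-n=o(m)$. The parameter count of Fiorini, Rothvo{\ss}, and Tiwary~\cite{FRT12} shows that a power of $\rho$ is needed even if $\Pi$ is a single point.

\begin{Corollary}\label{C:sum}
For $m>n$, there are $\rho$ polytopes with a common $m\times n$ matrix whose Minkowski sum has no extended formulation of size less than $\sqrt\rho$.
\end{Corollary}

\begin{proof}
In the preceding proof, $A$ and the $b^i$ can be taken rational. Let $P:=\sum_i\mu_iP^i$, where $\mu_1,\dots,\mu_\rho>0$ are algebraically independent over $\mathbb Q$. Consider an extended formulation of $P$ of size $e$. After eliminating equations and the lineality space and changing coordinates, it has at most $e$ variables, the first $n$ of which are $x$. After scaling each inequality, its coefficients lie in a field generated over $\mathbb Q$ by at most $e^2$ numbers.

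For rational $w$, this field contains $\max\{w\tp x\mid x\in P\}=\sum_i\mu_ih_i(w)$. The $h_i$ are continuous, linearly independent, and rational at rational points. So the field contains every $\mu_i$, and $e^2\ge\rho$.
\end{proof}

\subsection{Few polyhedra}

\begin{proof}[Proof of Theorem~\ref{T:lower}(ii)]
Put $t:=\lceil\log_2k\rceil$ and $q:=\lfloor\min\{n,m-n\}/(3t+1)\rfloor$. We may assume $q\ge1$. Let $\MI:=\{0,\dots,k-1\}$, and write $i=\sum_{l=1}^t2^{l-1}i_l$ in binary. The segments
$$S^i:=\{(\xi_0,\dots,\xi_t)\mid0\le\xi_0\le1,\ \xi_l=i_l\xi_0\ (l\in[t])\}$$
can all be described with the $4t+2$ left-hand sides $\pm\xi_0$, $\pm\xi_l$, and $\pm(\xi_l-\xi_0)$. Hence the polyhedra
$$P^i:=(S^i)^q\times\R_+^{\,n-q(t+1)}$$
share a matrix with $n+q(3t+1)\le m$ rows.

For $v\in\{0,1\}^q$, let $x_{i,v}$ be the vertex of $P^i$ with $\xi_0=v_j$ in the $j$th factor. For $j\in[q]$ and $p\in\MI$, let $w_{j,p}\in W$ equal $(p+\frac12,-1,-2,\dots,-2^{t-1})$ on the $j$th factor and zero elsewhere. Consider the matrix with entries
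$$M_{(i,v),(j,p)}:=h_i(w_{j,p})-w_{j,p}\tp x_{i,v}=(p+\tfrac12-i)^+-v_j\,(p+\tfrac12-i).$$
An entry is positive exactly when $v_j=0$ and $p\ge i$, or $v_j=1$ and $p<i$. By Lemma~\ref{L:conv}, a system of size $r$ expresses $M$ as a sum of $r$ nonnegative matrices of rank at most one. Their supports are rectangles of positive entries, and they cover all positive entries.

Mark the $kq2^{q-1}$ positive entries with $p=i$ and $v_j=0$. Consider a nonempty rectangle whose columns involve exactly $u$ values of $j$. For fixed $i$, positivity prescribes these $u$ coordinates of $v$. So the rectangle has at most $2^{q-u}$ rows $(i,v)$, and each column contains at most that many of its marked entries.

For fixed $j$, its marked entries lie in one column. Indeed, marked entries at $((i,v),(j,i))$ and $((i',v'),(j,i'))$ with $i<i'$ would force it to contain the zero entry at $((i',v'),(j,i))$. Thus the rectangle contains at most $u2^{q-u}\le2^{q-1}$ marked entries, and $r\ge kq$.
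\end{proof}

\begin{Corollary}\label{C:allk}
For each $\varepsilon\in(0,\frac12)$ there is $c>0$ such that, for $k\ge2$ and $\varepsilon m\le n\le(1-\varepsilon)m$,
$$c\,\min\Big\{\frac{km}{\log_2k},\,r(m,n)\Big\}\le\kappa(k,m,n)\le\min\{km,\,r(m,n)\}.$$
\end{Corollary}

\begin{proof}
Let $t=\lceil\log_2k\rceil$. If $\varepsilon m\ge3t+1$, then Theorem~\ref{T:lower}(ii) gives $\kappa\ge\varepsilon km/(6t+2)$. Otherwise $km/\log_2k=O(k/\varepsilon)$, and Theorem~\ref{T:lower}(i) gives $\kappa\ge\min\{k,r(m,n)/6\}$.
\end{proof}

\section{Conclusion}\label{Sec:5}

The number of inequalities needed to couple polyhedra in the models of Balas and Stephan is bounded in terms of the dimension $n$ and the number $m$ of distinct normals alone. For all $m>n$, the best such bound is $\Theta\big(n+\binom{m-2}{n-1}\big)$, with absolute constants.

Our formulation is smaller than~\eqref{eq:balas} once the total number of given inequalities exceeds $r(m,n)$. It therefore does not shorten the Steiner tree formulation of~\cite{Stephan10}, which couples polynomially many polyhedra of large dimension. Below this threshold, Corollary~\ref{C:allk} leaves a factor of $\log k$, and we do not know which of its two bounds is closer to the truth. It also remains open whether the square root in Corollary~\ref{C:sum} reflects a real saving when the multipliers are fixed.

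\begin{thebibliography}{99}

\bibitem{Balas79}
\textsc{E.~Balas}, \emph{Disjunctive programming}, Ann. Discrete Math. \textbf{5} (1979), pp.~3--51.

\bibitem{Balas88}
\textsc{E.~Balas}, \emph{On the convex hull of the union of certain polyhedra}, Oper. Res. Lett. \textbf{7} (1988), pp.~279--283.

\bibitem{BS92}
\textsc{L.~J. Billera and B.~Sturmfels}, \emph{Fiber polytopes}, Ann. of Math. \textbf{135} (1992), pp.~527--549.

\bibitem{Blair90}
\textsc{C.~Blair}, \emph{Representation for multiple right-hand sides}, Math. Program. \textbf{49} (1990), pp.~1--5.

\bibitem{Borgwardt87}
\textsc{K.~H. Borgwardt}, \emph{The Simplex Method: A Probabilistic Analysis}, Springer, 1987.

\bibitem{CDF20}
\textsc{M.~Conforti, M.~Di Summa, and Y.~Faenza}, \emph{Balas formulation for the union of polytopes is optimal}, Math. Program. \textbf{180} (2020), pp.~311--326.

\bibitem{DHSS96}
\textsc{J.~A. De Loera, S.~Ho\c{s}ten, F.~Santos, and B.~Sturmfels}, \emph{The polytope of all triangulations of a point configuration}, Doc. Math. \textbf{1} (1996), pp.~103--119.

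\bibitem{DRS10}
\textsc{J.~A. De Loera, J.~Rambau, and F.~Santos}, \emph{Triangulations: Structures for Algorithms and Applications}, Springer, 2010.

\bibitem{FRT12}
\textsc{S.~Fiorini, T.~Rothvo{\ss}, and H.~R. Tiwary}, \emph{Extended formulations for polygons}, Discrete Comput. Geom. \textbf{48} (2012), pp.~658--668.

\bibitem{Jeroslow88}
\textsc{R.~G. Jeroslow}, \emph{A simplification for some disjunctive formulations}, European J. Oper. Res. \textbf{36} (1988), pp.~116--121.

\bibitem{KL10}
\textsc{V.~Kaibel and A.~Loos}, \emph{Branched polyhedral systems}, Proc. IPCO XIV, Lecture Notes in Computer Science \textbf{6080}, Springer, 2010.

\bibitem{KKT26}
\textsc{P.~Kolman, M.~Kore\v{c}ek, and H.~R. Tiwary}, \emph{Virtual extended formulations from efficient optimization}, arXiv:2612.21167, 2026.

\bibitem{LB26}
\textsc{A.~J. Lee and D.~E. Bernal Neira}, \emph{Mixed-integer reaggregated hull reformulation of special structured generalized linear disjunctive programs}, arXiv:2601.11782, 2026.

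\bibitem{LP14}
\textsc{Q.~Louveaux and L.~Poirrier}, \emph{An algorithm for the separation of two-row cuts}, Math. Program. \textbf{143} (2014), pp.~111--146.

\bibitem{QL24}
\textsc{Y.~Qu and J.~Lee}, \emph{On disjunction convex hulls by lifting}, arXiv:2407.15244, 2024.

\bibitem{Stephan10}
\textsc{R.~Stephan}, \emph{An extension of disjunctive programming and its impact for compact tree formulations}, arXiv:1007.1136, 2010.

\bibitem{Vielma19}
\textsc{J.~P. Vielma}, \emph{Small and strong formulations for unions of convex sets from the Cayley embedding}, Math. Program. \textbf{177} (2019), pp.~21--53; arXiv:1704.03954.

\bibitem{WW69}
\textsc{D.~W. Walkup and R.~J.-B. Wets}, \emph{Lifting projections of convex polyhedra}, Pacific J. Math. \textbf{28} (1969), pp.~465--475.

\bibitem{Yannakakis91}
\textsc{M.~Yannakakis}, \emph{Expressing combinatorial optimization problems by linear programs}, J. Comput. Syst. Sci. \textbf{43} (1991), pp.~441--466.

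\end{thebibliography}

\end{document}
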